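# The cost of monotone resource allocation in inverse DEA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse DEA estimates the additional inputs that a Decision Making Unit (DMU) needs to reach a higher output target at an unchanged efficiency index. We ask what it costs to require that a higher target never receives less of any input. For positive linear prices, we compare the cost of the additional inputs with the least cost for the same target, in the worst case over all data with $m$ inputs, $s$ outputs and any number of DMUs, and over the four standard models. With one output the best factor is at most $e$ and tends to $e$ as $m\to\infty$. With two or more outputs it is exactly $m$. If the index is allowed to fall, the factor is asymptotic to $m/(e\ln m)$ for two outputs, is $o(m)$ for three, and is exactly $(m+1)/2$ for four or more.

*Keywords:* Data Envelopment Analysis (DEA); Inverse DEA; Monotonicity; Multiple Objective Linear Programming (MOLP)

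## 1. Introduction

Data envelopment analysis (DEA) is used for planning as well as for measuring efficiency. Wei et al. (2000) introduced inverse DEA to estimate the inputs with which a DMU can produce increased outputs at its present efficiency level. Their model is an MOLP in which no input may drop below its current value. Hadi-Vencheh et al. (2008) showed that a weakly efficient solution of this MOLP can lower the efficiency index, whereas a strongly efficient solution always preserves it. Later work treats inter-temporal dependence (Ghobadi, 2019) and budgets (Sayar et al., 2021); see Emrouznejad et al. (2023) for a survey.

The MOLP compares a target only with the present position of the unit. If the target is raised a second time, the new solution may withdraw staff or equipment that the first one supplied. This suggests the following question: if inputs are assigned to all targets so that raising a target never reduces an input, how much more must be spent? One could assign to each target the maximum of the allocations of all lower targets. But this may lower the index, which is the failure identified by Hadi-Vencheh et al. We therefore study two worst-case cost factors: $\Pi(m,s)$ when the index must be preserved, and $R(m,s)$ when it may fall. Table 1 lists the results.

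Table 1. Worst-case cost factors (limits are as $m\to\infty$)

| Outputs | $\Pi(m,s)$ | $R(m,s)$ |
|---|---|---|
| $s=1$ | at most $e$, tends to $e$ | at most $e$, tends to $e$ |
| $s=2$ | $m$ | $(1+o(1))\,m/(e\ln m)$ |
| $s=3$ | $m$ | between $(1-o(1))\,m/(e\ln m)$ and $O(m/\ln\ln m)$ |
| $s\ge4$ | $m$ | $(m+1)/2$ |

The upper bounds hold in each of the CCR, BCC, FG and ST models. The lower bounds hold in each of the last three, and in the CCR model with one more input. We do not determine the exact order of $R(m,3)$, or the one-output factors for fixed $m$.

To our knowledge, the inverse DEA literature contains no bounds of this kind. The closest results concern incremental optimization along one parameter. The constant $e$, the logarithmic averaging that attains it, and the dual argument for its optimality come from online bidding (Chrobak et al., 2008), and our one-output theorem adapts them. Nemesch et al. (2026) approximate one-parameter linear programs, including those with nested feasible sets, but do not require the solutions to be ordered. Universal set cover (Jia et al., 2005) is a discrete relative of our problem in which the targets are arbitrary sets.

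The main contribution here is the treatment of several outputs. Two of its ideas have precedents. Monotonicity and efficiency also force solutions onto a single path in bargaining theory (Kalai, 1977; Thomson and Myerson, 1980). A break between three and four coordinates also occurs in the order dimension of graphs (Schnyder, 1989; Agnarsson et al., 1999).

The paper proceeds as follows. Section 2 states the problem and gives an example. Section 3 treats rules that preserve the index, and Section 4 treats rules that may lower it. Section 5 considers a real data set.

## 2. Statement of the problem

Consider $n$ DMUs with positive input vectors $X_j\in\mathbb R^m$ and positive output vectors $Y_j\in\mathbb R^s$. The technology is

$$T=\Big\{(X,Y):\ \sum_j\lambda_jX_j\le X,\ \ \sum_j\lambda_jY_j\ge Y\ \text{ for some }\lambda\in\Lambda\Big\}.$$

Here $\Lambda$ consists of the vectors $\lambda\ge0$ whose sum is unrestricted (CCR), equal to $1$ (BCC), at most $1$ (FG), or at least $1$ (ST). The efficiency index is $eff(X,Y)=\min\{\theta:(\theta X,Y)\in T\}$. For the unit under evaluation we write $\theta_I=eff(X_o,Y_o)$. Given a target $\beta\ge Y_o$, the inverse DEA model is

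$$(V_I)\qquad \min\ (\alpha_1,\dots,\alpha_m)\quad \text{s.t.}\quad (\theta_I\alpha,\beta)\in T,\quad \alpha\ge X_o .$$

For feasible $\alpha$ we have $(\alpha,\beta)\in T$, so adding the changed unit to the data does not alter $T$. Also $eff(\alpha,\beta)\le\theta_I$.

Let the inputs have positive prices. By changing the units of measurement we take all prices to be $1$. The additional input $x=\alpha-X_o$ then costs $|x|=\sum_i x_i$. We write $\|x\|$ for the Euclidean norm, $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for a vector of ones. Put

$$F(\beta)=\{x\ge0:(\theta_I(X_o+x),\beta)\in T\},\qquad C(\beta)=\min_{x\in F(\beta)}|x|,$$

and let $B=\{\beta\ge Y_o:F(\beta)\neq\emptyset\}$. Each $F(\beta)$ is closed and convex, and contains every vector above any of its points. If $\beta\le\beta'$, then $F(\beta')\subseteq F(\beta)$.

**Definition 1.** A *rule* is a map $a$ on $B$ with $a(\beta)\in F(\beta)$. It is *monotone* if $\beta\le\beta'$ implies $a(\beta)\le a(\beta')$. It is *preserving* if $eff(X_o+a(\beta),\beta)=\theta_I$ for all $\beta\in B$. Its *ratio* is the least $\rho\ge1$ such that $|a(\beta)|\le\rho\, C(\beta)$ on $B$, or $\infty$ if there is none.

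**Definition 2.** For a given problem, take the infimum of the ratios of monotone preserving rules. The supremum of this number over all problems with $m$ inputs and $s$ outputs is $\Pi(m,s)$. The same definition with all monotone rules gives $R(m,s)$.

Clearly $R(m,s)\le\Pi(m,s)$.

**Example 1.** Consider Table 2.

Table 2. Data of Example 1

| DMU | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Input 1 | 1 | 2 | 1 | 2 |
| Input 2 | 1 | 1 | 3 | 2 |
| Output | 1 | 4 | 5 | 1 |

For $\mathrm{DMU}_4$ in the BCC model, $\theta_I=\frac12$ and

$$F(4)=\{x\ge0:3x_1+2x_2\ge6\},\qquad F(5)=\{x\ge0:x_2\ge4\}.$$

The least-cost additions are $(2,0)$ and $(0,4)$, so the higher target receives less of the first input. A monotone rule with $a_1(4)=t$ has $|a(4)|\ge3-t/2$ and $|a(5)|\ge4+t$. Its ratio is therefore at least $5/4$.

## 3. Monotone solution

Our preserving rules follow a fixed path and stop as early as possible.

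**Lemma 1.** *Let $\gamma:[0,\infty)\to\mathbb R^m_+$ be continuous and nondecreasing, with $\gamma(0)=0$. Suppose it meets $F(\beta)$ for every $\beta\in B$, and let $a(\beta)$ be its first point in $F(\beta)$. Then $a$ is monotone and preserving.*

**Proof.** The entry time $t(\beta)$ is nondecreasing in $\beta$, so $a$ is monotone. Suppose $(\theta(X_o+a(\beta)),\beta)\in T$ with $\theta<\theta_I$. If $t(\beta)=0$, then $(\theta X_o,Y_o)\in T$, contrary to the definition of $\theta_I$. Otherwise, since $X_o>0$, we have $\theta(X_o+a(\beta))\le\theta_I(X_o+\gamma(t))$ for some $t<t(\beta)$. Then $\gamma(t)\in F(\beta)$, again a contradiction. □

For lower bounds we use *covering systems*. Such a system consists of finitely many nonzero vectors $v_k\in\mathbb R^m_+$ and nondecreasing functions $h_k:\mathbb R^s_+\to\mathbb R_+$ with $h_k(0)=0$. Put

$$F^0(p)=\{x\ge0:v_k\cdot x\ge h_k(p)\text{ for all }k\},\qquad C^0(p)=\min_{x\in F^0(p)}|x|.$$

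The functions $h_k$ need not be convex or continuous. In particular, to *impose $v\cdot x\ge1$ above $q\ne0$* means to take $h(p)=1$ for $p\ge q$ and $h(p)=0$ otherwise. The next lemma shows that convex DEA technologies can imitate any such system.

**Lemma 2.** *Consider a covering system.*

*(i) If $\rho>R(m,s)$, there is a nondecreasing map $b$ on $\mathbb R^s_+$ with $b(p)\in F^0(p)$ and $|b(p)|\le\rho\, C^0(p)$ for all $p$.*

*(ii) If $\rho>\Pi(m,s)$, we can also require that for each $p$ some $k$ satisfies $v_k\cdot b(p)=h_k(p)$.*

**Proof.** Each value $b(p)$ is confined to a compact set, and each requirement is a closed condition on one or two values. By Tychonoff's theorem it suffices to construct $b$ on an arbitrary finite set $G$ containing $0$.

For $p\in G$, let $\bar p_r\in\{0,1,\dots\}$ be the rank of $p_r$ among the distinct $r$th coordinates in $G$. For large $t$ put $\beta(p)_r=2-t^{-\bar p_r}$. Let $H_k(Y)$ be the maximum of the increasing affine functions

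$$t^{-1/2}\sum_r(y_r-1)\qquad\text{and}\qquad h_k(q)-t^{-1/2}\sum_r t^{\bar q_r}(2-y_r),\quad q\in G .$$

At $Y=\beta(p)$ the first function lies in $[0,s/\sqrt t\,]$. The function indexed by $q$ is at most $h_k(p)$ if $q\le p$, and equals $h_k(p)-s/\sqrt t$ if $q=p$. If $q\not\le p$, it is at most $h_k(q)-\sqrt t<0$. Hence

$$H_k(\mathbf 1)=0,\qquad |H_k(\beta(p))-h_k(p)|\le s/\sqrt t.\tag{1}$$

Let $X_o=2\cdot\mathbf 1$ and $Y_o=\mathbf 1$. Let $W$ be the polyhedron given by $X\ge\mathbf 1$, $\ \mathbf 1\le Y\le2\cdot\mathbf 1$ and

$$v_k\cdot(X-X_o)\ge H_k(Y)\quad\text{for all }k.\tag{2}$$

Take as DMUs the vertices of $W$ and the point $(X_o,Y_o)\in W$. The recession cone of $W$ is $\mathbb R^m_+\times\{0\}$ and the $H_k$ are increasing. Thus the BCC technology coincides with $W$ on $\{Y\ge\mathbf 1\}$.

It follows that, for $x\ge0$, the point $(X_o+x,\beta(p))$ belongs to $T$ exactly when it satisfies (2). Its index is then $1$ exactly when one of the inequalities (2) is tight. In particular $\theta_I=1$. By (1), adding $O(t^{-1/2})\mathbf 1$ to a point of $F^0(p)$ gives a point of $F(\beta(p))$, so $C(\beta(p))\le C^0(p)+O(t^{-1/2})$.

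Choose a monotone rule $a$ of ratio at most $\rho$, preserving in case (ii). The maps $p\mapsto a(\beta(p))$ on $G$ stay bounded as $t\to\infty$. By (1), any limit point has the required properties. □

**Remark.** The proof used BCC data, but it adapts to the other models. Write (2) as linear inequalities $v\cdot X-u\cdot Y\ge d$, where $u,v\ge0$ are nonzero. Adding a large constant to all inputs makes every $d\ge0$, so the inequalities hold on the ST technology. Adding it to all outputs instead makes every $d\le0$, so they hold on the FG technology. Both technologies contain the translated $W$, and the rest of the proof is unchanged.

For CCR, translate the outputs and append an input $X_0$, equal to $1$ for all units, with price $c_0$. The technology satisfies $v\cdot X-u\cdot Y\ge dX_0$, which gives $\theta_I=1$. The bound on $C(\beta(p))$ persists. Thus the added amount of $X_0$ tends to $0$ as $c_0\to\infty$, and (2) holds in the limit. If all of (2) are strict at $(X_o+x,\beta(p))$, then $(X_o+x,\beta(p)/\theta)\in W$ for some $\theta<1$, so the index is below $1$. Preserving rules therefore give a tight inequality in the limit. Hence all our lower bounds hold for CCR problems with $m+1$ inputs.

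We first consider one output.

**Theorem 1.** *For every $m$,*
$$\frac{e\ln m}{2+\ln m}\le R(m,1)\le\Pi(m,1)\le e .$$

**Proof.** For $\tau\ge0$, the linear program $\max\{\beta:\beta\ge Y_o,\ x\in F(\beta),\ |x|\le\tau\}$ is feasible and bounded. It has an optimal solution $x=z(\tau)$ that is piecewise linear in $\tau$. Define

$$\gamma(t)=\int_0^t z(\tau)\,\frac{d\tau}{\tau}.$$

This path is continuous and nondecreasing, and $|\gamma(t)|\le t$. If $C(\beta)=0$, then $\gamma(0)\in F(\beta)$. If $c=C(\beta)>0$, then $z(\tau)\in F(\beta)$ for $\tau\ge c$. Since $d\tau/\tau$ is a probability measure on $[c,ec]$, convexity gives $\int_c^{ec}z(\tau)\,d\tau/\tau\in F(\beta)$. Hence $\gamma(ec)\in F(\beta)$, and Lemma 1 gives the upper bound.

For the lower bound, impose $\sum_{i\ge k}x_i/(i+1)\ge1$ above $k$, for $k=1,\dots,m$. The vector $(j+1)\mathbf e_j$ shows that $C^0(j)\le j+1$. Take $\rho>R(m,1)$ and $b$ from Lemma 2, and put $d^j=b(j)-b(j-1)\ge0$. As $b(0)=0$, the $k$th inequality at $p=k$ reads

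$$\sum_{j\le k}\sum_{i\ge k}\frac{d^j_i}{i+1}\ge1 .$$

Multiply it by $\ln\frac{k+1}{k}$, sum over $k$, and use $\ln y\le y/e$. We get

$$\ln(m+1)\le\sum_{j\le i}\frac{d_i^j}{i+1}\ln\frac{i+1}{j}\le\frac1e\sum_j\frac{|d^j|}{j}
=\frac1e\Big(\sum_{j<m}\frac{|b(j)|}{j(j+1)}+\frac{|b(m)|}{m}\Big)\le\frac\rho e\,(2+\ln m).\qquad\square$$

With a second output, no rule has a better worst-case guarantee than spending the same amount on every input.

**Theorem 2.** *If $s\ge2$, then $\Pi(m,s)=m$.*

**Proof.** The vector $C(\beta)\mathbf 1$ lies above a least-cost solution, so it belongs to $F(\beta)$. Lemma 1 with $\gamma(t)=t\mathbf 1$ gives $\Pi(m,s)\le m$.

For the converse, fix $\varepsilon>0$ and take, for $k=1,\dots,m$,

$$v_k=\mathbf e_k+\varepsilon\mathbf 1,\qquad h_k(p)=\max\{0,\min(p_1-k+1,\ p_2-m+k)\}.$$

Let $\rho>\Pi(m,s)$, take $b$ from Lemma 2(ii), and restrict it to the plane of the first two coordinates. We show that any two values of $b$ are comparable.

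Fix a nonzero value $x=b(p^*)$, and put

$$\psi(p)=\max_k\,(h_k(p)-v_k\cdot x),\qquad Z=\{p:\psi(p)=0\}.$$

Then $p^*\in Z$ and $\psi(0)<0$. The set $\{\psi\ge0\}$ is a union of $m$ translates of $\mathbb R^2_+$, and $\{\psi>0\}$ is the union of their interiors. So $Z$ is a connected staircase with finitely many horizontal and vertical pieces. Let $p\le q$ be points of $Z$.

(a) If $b(q)=x$, then $b(p)\le x$, while some $k$ has $v_k\cdot b(p)\ge h_k(p)=v_k\cdot x$. Since $v_k>0$, we get $b(p)=x$.

(b) If $b(p)=x$, then $b(q)\ge x$, while a tight inequality gives $v_k\cdot b(q)=h_k(q)\le v_k\cdot x$. Hence $b(q)=x$.

Moving along the staircase, we conclude that $b=x$ on all of $Z$. Now take any $p$. Along the segment from $0$ to $p$, followed by the ray $p+t\mathbf 1$, the continuous function $\psi$ passes from a negative value to $+\infty$. So $p$ is comparable with a point of $Z$, and $b(p)$ is comparable with $x$, as claimed.

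At $p^k=(k,m-k+1)$ we have $h_k=1$ and $h_j=0$ for $j\ne k$. Thus $C^0(p^k)\le1$. The largest of the vectors $b(p^1),\dots,b(p^m)$, say $x$, has $|x|\le\rho$ and $v_k\cdot x\ge1$ for all $k$. Summing over $k$ gives $(1+m\varepsilon)\rho\ge m$. Let $\varepsilon\to0$. □

## 4. Extension

We now allow the index to fall. For a map $a$ on a set of targets, define the componentwise supremum

$$\hat a(w)=\sup\{a(p):p\le w\},$$

with $p$ and $w$ in the domain of $a$. If $a(p)\in F(p)$ throughout and the suprema are finite, then $\hat a$ is monotone and $\hat a(w)\in F(w)$.

**Theorem 3.** *We have $R(m,s)\le(m+1)/2$ for all $s$, with equality for $s\ge4$.*

**Proof.** Let $a(\beta)$ be the point of $F(\beta)$ of least Euclidean norm. Let $z$ be a least-cost point of $F(w)$, and let $x=a(p)$ with $p\le w$. Since $z\in F(p)$, we have $x\cdot(z-x)\ge0$, that is, $\|x-z/2\|\le\|z\|/2$. Therefore $\hat a_i(w)\le(z_i+\|z\|)/2$. Summing over $i$ and using $\|z\|\le|z|$ gives $|\hat a(w)|\le\frac{m+1}2C(w)$.

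For the lower bound we use the standard four-dimensional representation of a complete bipartite graph. Any further coordinates are zero. For $1\le i,j\le m$ let

$$p_{ij}=(i,m+1-i,j,m+1-j),\quad u_i=(i,m+1-i,m,m),\quad w_j=(m,m,j,m+1-j).$$

Above $p_{ij}$ impose $x_i+x_j\ge1$ if $i\ne j$, and $x_i\ge1$ if $i=j$. We have $p_{ij}\le u_k$ exactly when $k=i$, and $p_{ij}\le w_k$ exactly when $k=j$. So $C^0(u_i)\le1$ and $C^0(w_j)\le1$. For $\rho>R(m,s)$, Lemma 2 gives

$$\rho\ge|b(u_i)|\ge1+\sum_{j\ne i}b_j(p_{ij}),\qquad \rho\ge|b(w_j)|\ge1+\sum_{i\ne j}b_i(p_{ij}).$$

Adding these $2m$ inequalities yields $2m\rho\ge2m+m(m-1)$. □

With fewer than four outputs the factor is sublinear.

**Theorem 4.** *As $m\to\infty$,*
$$R(m,2)=(1+o(1))\frac{m}{e\ln m},\qquad (1-o(1))\frac{m}{e\ln m}\le R(m,3)=O\Big(\frac{m}{\ln\ln m}\Big).$$

We first treat the targets that can be reached within one budget, and then combine different budgets. We use the minimax theorem in the following form (Sion, 1958). For finitely many continuous convex functions $\phi_j$ on a compact convex set,
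$$\min_a\max_j\phi_j(a)=\max_\mu\min_a\sum_j\mu_j\phi_j(a),$$
where $\mu$ ranges over probability vectors.

A *grid* is a finite product set $\Gamma\subset Y_o+\mathbb R^s_+$. For $\tau>0$, the set $D=\{p\in\Gamma\cap B:C(p)\le\tau\}$ is closed downwards in $\Gamma$.

**Definition 3.** A number $K$ is a *budget constant* for $(m,s)$ if, for every problem, grid and $\tau>0$, there is a map $a$ on $D$ such that
$$a(p)\in F(p),\qquad |a(p)|\le\tau,\qquad|\hat a(p)|\le K\tau\qquad(p\in D).$$

By rescaling all inputs, it suffices to check this for $\tau=1$.

**Lemma 3.** *For $s=2$, the number $1+2\ln m$ is a budget constant.*

**Proof.** List the maximal points $q_1,q_2,\dots$ of $D$ by increasing first coordinate. Their second coordinates decrease, so $I(p)=\{j:q_j\ge p\}$ is a nonempty interval for $p\in D$. Choose $z^j\in F(q_j)$ with $|z^j|\le1$, and consider the maps with $a(p)\in\operatorname{conv}\{z^j:j\in I(p)\}$. Each $|\hat a(q_j)|$ is convex in $a$. By minimax and continuity, it suffices to find, for each positive probability vector $\mu$, such a map with $\sum_j\mu_j|\hat a(q_j)|\le1+2\ln m$.

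Let $a(p)$ be the $\mu$-weighted mean of the $z^j$ over $I(p)$, and let $\bar z=\sum_j\mu_jz^j$. We use the usual covering proof of the Hardy–Littlewood maximal inequality. If $\hat a_i(q_j)>t$, then $j$ lies in an interval on which the mean of the $i$th components exceeds $t$. A minimal subfamily of these intervals with the same union covers no index more than twice. Hence
$$\mu\{j:\hat a_i(q_j)>t\}\le2\bar z_i/t.$$
Since $\hat a_i\le1$, integration over $t\in[1/m,1]$ gives $\sum_j\mu_j\hat a_i(q_j)\le1/m+2\bar z_i\ln m$. Now sum over $i$. □

**Lemma 4.** *For $s=3$ and any integer $g\ge1$, the number $3m/g+(13g)^{g^2}$ is a budget constant.*

**Proof.** For $p\in D$, let $x(p)$ be the point of least Euclidean norm in $F(p)\cap\{|x|\le1\}$. If $p\le q$, then $x(p)\cdot(x(q)-x(p))\ge0$, so

$$\|x(q)-x(p)\|^2\le\|x(q)\|^2-\|x(p)\|^2 .$$

Put $D_0=\emptyset$ and $D_l=\{p\in D:\|x(p)\|^2\le l/g^2\}$ for $1\le l\le g^2$. These sets are closed downwards, and $D_{g^2}=D$. Comparable points $p,q$ of $D_l\setminus D_{l-1}$ satisfy $\|x(p)-x(q)\|\le1/g$.

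Let $S(x)=\{i:x_i>3/g\}$. Since $|x(w)|\le1$, we have the following fact.

(A) For fixed $w\in D$, all sets $S(x)$ with $\|x-x(w)\|\le2/g$ lie in $\{i:x_i(w)>1/g\}$, which has at most $g$ elements.

We construct maps $a_l$ on $D_l$, with $a_l(p)\in\{x(q):p\le q\in D_l\}$, such that

$$S_l(w)=\bigcup_{p\le w}S(a_l(p))$$

has at most $(13g)^l$ elements for every $w\in D_l$. The case $l=g^2$ proves the lemma, because the components of $\hat a_l(w)$ are at most $1$ on $S_l(w)$ and at most $3/g$ elsewhere.

The case $l=0$ is vacuous. Suppose $a_{l-1}$ is given, and put $f=(13g)^{l-1}$ and $E=D_l\setminus D_{l-1}$. For $q\in E$, let $L(q)$ be the union of the sets $S_{l-1}(u)$ over all $u\in D_{l-1}$ that differ from $q$ in just one coordinate. These points form at most three chains, so $L(q)$ has at most $3f$ elements.

Say that $q\in E$ *captures* $p\in D_{l-1}$ if $p\le q$ and $S(a_{l-1}(p))\not\subseteq L(q)$. In that case, replacing any one coordinate of $q$ by that of $p$ gives a point $u\in E$. Indeed $p\le u\le q$, and $u\in D_{l-1}$ would imply $S(a_{l-1}(p))\subseteq L(q)$. This has two consequences.

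(B) If $q$ captures $p$, if $p\le w\in D_l$, and if $w$ is at least $q$ in two coordinates, then $\|x(w)-x(q)\|\le2/g$. To see this, form $u$ using the remaining coordinate. Then $u\le q$ and $u\le w$, and all three points lie in $E$.

(C) If $q$ and $q'$ capture the same point, then $\|x(q)-x(q')\|\le2/g$. This follows from (B), because one of any two points of $\mathbb R^3$ is at least the other in two coordinates.

Define $a_l(p)=x(p)$ for $p\in E$. If $p\in D_{l-1}$ is captured, choose a capturing point $q(p)$ and put $a_l(p)=x(q(p))$. Otherwise put $a_l(p)=a_{l-1}(p)$.

Fix $w\in D_l$. Let $U=S_{l-1}(w)$ if $w\in D_{l-1}$, and $U=L(w)$ if $w\in E$. We count the contributions of the points $p\le w$ to $S_l(w)$.

By (A), the points with $\|a_l(p)-x(w)\|\le2/g$ together contribute at most $g$ elements. They include all $p\in E$ below $w$ and, by (C), all $p$ captured by $w$. Every other $p\le w$ therefore lies in $D_{l-1}$ and has $S(a_{l-1}(p))\subseteq U$. Those that are not captured contribute at most $3f$ elements.

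For each remaining $p$, (B) shows that $q(p)$ exceeds $w$ in at least two coordinates. Choose a coordinate $r$ such that $q(p)$ exceeds $w$ in the other two, and choose $i\in S(a_{l-1}(p))\setminus L(q(p))$. Since $i\in U$, the pairs $(i,r)$ divide these points into at most $9f$ groups.

In one group, let $p^0$ have the least $r$th coordinate. For every $p$ in the group, $q(p)_r\ge p_r\ge p^0_r$, and in the other coordinates $q(p)$ exceeds $w\ge p^0$. Also $i\in S(a_{l-1}(p^0))\setminus L(q(p))$. So all these points $q(p)$ capture $p^0$. By (C) and (A), the group contributes at most $g$ elements.

Altogether $S_l(w)$ has at most $g+3f+9fg\le13gf$ elements. □

**Lemma 5.** *Let $K$ be a budget constant for $(m,s)$. For every $\sigma>1$ and integer $N\ge1$,*
$$R(m,s)\le\frac{\sigma m}{N}\Big(1+\frac1{e\ln\sigma}+\frac1N\Big)+2KN^3\sigma^N .$$

**Proof.** By compactness, as in Lemma 2, it suffices to construct the rule on $\Gamma\cap B$ for an arbitrary grid $\Gamma$. For each integer $k$, let $a_k$ be the map of Definition 3 for $\tau=\sigma^k$. Put $\kappa=(1+1/(e\ln\sigma))/N$.

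If $C(p)=0$, set $a(p)=0$. Otherwise let $k(p)$ be the least integer with $\sigma^{k(p)}\ge C(p)$, and let $J(p)=\{k(p),\dots,k(p)+N-1\}$. Fix $p$ and write $y^k=a_k(p)$ for $k\in J(p)$. Let $t_i$ be the last $k\in J(p)$ with $y^k_i\ge\sigma^k/N^2$, or $k(p)-1$ if there is none. We claim that some probability vector $\pi$ on $J(p)$ satisfies

$$\sum_{k\le t_i}\pi_ky_i^k\le\kappa\,\sigma^{t_i}\qquad(i=1,\dots,m).\tag{3}$$

Otherwise, minimax gives a probability vector $\nu$ on the inputs with
$$\sum_{i:\,t_i\ge k}\nu_i\,y_i^k\,\sigma^{-t_i}>\kappa\qquad\text{for all }k\in J(p).$$
Since $|y^k|\le\sigma^k$, each $k$ can be assigned an input $i$ with $t_i\ge k$ and $\nu_i\sigma^{k-t_i}>\kappa$. An input that is used has $\nu_i>\kappa$, and the number of values of $k$ assigned to it is at most

$$1+\frac{\ln(\nu_i/\kappa)}{\ln\sigma}<\frac{\nu_i}{\kappa}\Big(1+\frac1{e\ln\sigma}\Big)=N\nu_i .$$

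Summing over these inputs gives $N<N$. This proves (3). Define $a(p)=\sum_k\pi_ky^k\in F(p)$.

Let $w\ge p$ and $j=k(w)$. Every $k\in J(p)$ with $k\ge j$ belongs to $J(w)$ and satisfies $y^k\le\hat a_k(w)$. It remains to bound $\sum_{k<j}\pi_ky_i^k$. If $t_i<j$, this is at most $(\kappa+N^{-2})\sigma^j$, by (3) and the definition of $t_i$. If $t_i\ge j$, it is at most $\sigma^j\le N^2y_i^{t_i}$. Hence

$$a(p)\le(\kappa+N^{-2})\,\sigma^j\,\mathbf 1+(N^2+1)\sum_{k\in J(w)}\hat a_k(w).$$

The right side does not depend on $p$, so it also bounds $\hat a(w)$. Since $|\hat a_k(w)|\le K\sigma^k$ and $\sigma^j<\sigma C(w)$, the stated ratio follows. If $C(w)=0$, then $\hat a(w)=0$. □

**Proof of Theorem 4.** For $s=2$, fix $\sigma>1$ and $0<\eta<1$, and take $N=\lfloor(1-\eta)\ln m/\ln\sigma\rfloor$. By Lemma 3, the last term in Lemma 5 is $O(m^{1-\eta}\ln^4m)$. Therefore

$$\limsup_{m\to\infty}\frac{R(m,2)\ln m}{m}\le\frac{\sigma(\ln\sigma+1/e)}{1-\eta}.$$

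The right side tends to $1/e$ as $\sigma\to1$ and $\eta\to0$.

For $s=3$, Lemma 4 with $g=\lfloor(\ln m)^{1/3}\rfloor$ gives $K=O(m/(\ln m)^{1/3})$. Lemma 5 with $\sigma=e$ and $N=\lfloor\frac14\ln\ln m\rfloor$ then gives $R(m,3)=O(m/\ln\ln m)$.

For the lower bounds, let $N=\lceil\ln m\rceil<m$. Consider the words $(i_0,\dots,i_l)$ of distinct inputs, with $0\le l\le N$. Give them closed intervals in $(0,1)$ so that extending a word shrinks its interval, and two words have disjoint intervals if neither extends the other. A word $\omega$ with interval $[c,d]$ receives the point $p(\omega)=(1-c,d)$, with a third coordinate $0$ if $s=3$. For distinct words, $p(\omega')\le p(\omega)$ exactly when $\omega'$ extends $\omega$.

For each word of full length, impose

$$\sum_{l=0}^N e^l x_{i_l}\ge1\quad\text{above }p(i_0,\dots,i_N).\tag{4}$$

The vector $e^{-l}\mathbf e_{i_l}$ shows that $C^0(p(i_0,\dots,i_l))\le e^{-l}$. Take $\rho>R(m,s)$ and $b$ from Lemma 2. Choose $i_0$ arbitrarily. For $l=1,\dots,N$, at least $m-N$ inputs are still unused, so we can choose one of them, $i_l$, with

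$$b_{i_l}\big(p(i_0,\dots,i_{l-1})\big)\le\frac{\rho\,e^{-(l-1)}}{m-N}.$$

By monotonicity, $x=b(p(i_0,\dots,i_N))$ obeys all these bounds. Moreover $x_{i_0}\le\rho e^{-N}\le\rho/m$. Now (4) gives

$$1\le\rho\Big(\frac1m+\frac{eN}{m-N}\Big),$$

so $R(m,s)\ge(1-o(1))\,m/(e\ln m)$. □

## 5. An application

The lower bounds above come from specially constructed data, and on a given data set monotonicity may cost nothing. Consider the 17 university departments studied under the CCR model by Hadi-Vencheh et al. (2008, Table 3). The inputs are students and faculty members, and the outputs are graduates and papers. Only two departments have index $1$, so they generate the technology. They are D2, with inputs $(29,6)$ and outputs $(10,7)$, and D7, with inputs $(83,11)$ and outputs $(58,3)$.

Both units satisfy

$$376x_1=494y_1+852y_2,\qquad 376x_2=59y_1+238y_2 .$$

All coefficients are positive. Hence, if $3/58\le\beta_2/\beta_1\le7/10$, the combination of D2 and D7 that produces exactly $\beta$ minimizes both inputs. The least feasible point of $(V_I)$ is then

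$$\alpha_1=\max\Big\{x_{1o},\frac{494\beta_1+852\beta_2}{376\,\theta_I}\Big\},\qquad \alpha_2=\max\Big\{x_{2o},\frac{59\beta_1+238\beta_2}{376\,\theta_I}\Big\}.$$

For department D1, with $X_o=(26,7)$, $\theta_I=0.86784$ and $\beta=(14,5)$, this gives the published solution $(34.25,7)$.

For smaller values of $\beta_2/\beta_1$, a multiple of D7 minimizes both inputs, and for larger values a multiple of D2 does. So every $F(\beta)$ has a least point. These points form a monotone rule because the sets $F(\beta)$ are nested. They preserve the index because they are strongly efficient solutions of $(V_I)$ (Hadi-Vencheh et al., 2008, Theorem 1). Each department therefore has a monotone preserving rule of ratio $1$, whatever the input prices are.
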